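# The Gradient Cost of Lipschitz Normalization for Self-Attention Layers: Tight Bounds for Permuting Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

LipschitzNorm (Dasoulas, Scaman and Virmaux, 2021) makes a Transformer head 11-Lipschitz for every sequence length $n$, with the aim of preventing gradient explosion. We show that it forces gradient explosion in networks that shift or reverse a long sequence. We consider dense attention without masks or pairwise biases, with arbitrary depth, width and weights. Gradients are measured by the largest Jacobian norm between two layers, with projections counted as layers. Suppose that the head dimension satisfies $\log\log n\ll\log d\ll\log n$ and that the allowed total number of heads is between $\log n$ and $n^{o(1)}$. Then the least gradient norm with which a LipschitzNorm network implements a given permutation without fixed points is
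$$n^{(1/4+o(1))\log n/\log d}.$$
One unnormalized head does the same task with gradient norm arbitrarily close to 1. The same rate holds for recognizing binary palindromes, in terms of Lipschitz constants and activation sizes. Finally, we determine how much a different normalizer can help. In a class of bounded-score normalizers that contains all those certified by the general theorem of Dasoulas et al., the optimal gradient norm is $n^{1/3+o(1)}$. It is attained by a new parameter-free normalizer whose heads are also 11-Lipschitz.

## 1. Introduction

Dot-product self-attention is not Lipschitz continuous (Kim et al., 2021). Dasoulas et al. (2021) repaired this by dividing all the scores of a head by one input-dependent scalar. For Transformers, their LipschitzNorm gives a Lipschitz constant below 11 for all sequence lengths and dimensions. Since Lipschitz constants multiply under composition, they proposed it as a protection against gradient explosion.

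However, a bound on one head does not say what the rest of the network must do to solve a task. If the head attenuates the signals that the task needs, other layers have to amplify them. We therefore ask for the least gradient norm among the networks that solve the task.

In this work, we answer this question for moving tokens according to a fixed permutation, such as the cyclic shift or the reversal of a sequence of even length. In the regime stated in the abstract, the answers are as follows.

| Normalizer | Lipschitz constant of a head | Least gradient norm |
|---|---|---|
| Constant (standard attention) | $\infty$ | arbitrarily close to $1$ |
| LipschitzNorm | at most $11$ | $n^{(1/4+o(1))\log n/\log d}$ |
| Best bounded normalizer (Sec. 6) | at most $11$ | $n^{1/3+o(1)}$ |

The cost of LipschitzNorm is superpolynomial, and neither depth nor width removes it. The cause is the Frobenius norm of the queries in the normalizer, which makes all queries share one budget. Moving the Frobenius norm to the values keeps the Lipschitz bound and gives the last row.

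Sec. 2 reviews earlier work and Sec. 3 defines the model. Sec. 4 describes the Jacobian of normalized attention. Sec. 5 gives matching bounds for LipschitzNorm, and Sec. 6 does the same for the best bounded normalizer. The proofs are in the supplementary material.

## 2. Related Work

**Attention and Lipschitz Continuity:** Castin et al. (2024) showed that the Lipschitz constant of standard attention on bounded tokens is $O(\sqrt n)$, and that this is tight over a range of lengths. Yudin et al. (2025) gave local bounds that depend on the attention weights. Other Lipschitz architectures were proposed by Kim et al. (2021) and Qi et al. (2023), and Furuya et al. (2026) developed an approximation theory for one such family. To our knowledge, no lower bound was known on the gradients that a LipschitzNorm network needs to solve a task. Yang et al. (2019) found that batch normalization causes gradient explosion at random initialization. Our bounds concern every choice of weights.

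**Attention with Small Scores:** Approximating attention by a low-rank polynomial kernel is the method of Alman and Song (2023). Combining such an approximation with an exactly computed part appears in Chen et al. (2021). We use both ideas. The additional observation is that a shared budget makes almost all rows of scores polynomially small. Bounded scores alone cannot give our main bound, as Theorem 6 shows. Alman and Song (2025) argue that networks with small weights are close to one-layer networks. We assume nothing about the weights.

**Lower Bounds for Transformers:** Hahn (2020) bounded the influence of one token on another by $O(1/n)$, with a constant exponential in the depth; see also Hahn and Rofin (2024). Theorem 5 is a bound of this type in terms of the actual Jacobian norms, with the optimal exponent. Communication arguments apply to one-layer Transformers (Sanford et al., 2023), kernel attention (Sanford et al., 2024) and decoder-only Transformers of small depth (Chen et al., 2024). Theorem 4 follows the scheme used for kernel attention. Comparably short two-party protocols do not exist for standard Transformers with two layers (Bhattamishra et al., 2024).

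## 3. Notations and Definitions

### 3.1. Basic Notations

Tokens are the columns of a matrix, and $n,d\ge2$. Spaces of matrices carry the Frobenius norm $\|\cdot\|_F$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_\infty$ for the largest absolute entry, and $\mathrm{Lip}$ for the Lipschitz constant. Logarithms are natural unless a base is given.

A map is *piecewise $C^1$* if its domain is partitioned into countably many Borel sets, on each of which it agrees with a $C^1$ map defined on an open neighborhood. We call these maps its *branches*, and $\mathbf Df_X$ denotes the derivative of the branch at $X$. For a maximum we use an active term, as automatic differentiation does.

### 3.2. Attention Models

**Heads:** Let $X=(Q\|K\|V)$, where $Q,K,V\in\mathbb R^{d\times n}$ have columns $q_i,k_i,v_i$ and largest column norms $\bar q,\bar k,\bar v$. A *normalizer* is a piecewise $C^1$ function $c(X)\ge0$. The head $\mathrm{Att}(X)$ has columns $y_i$, where
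$$s_{ij}=\frac{q_i^\top k_j}{c(X)},\qquad P_{ij}=\frac{e^{s_{ij}}}{\sum_l e^{s_{il}}},\qquad y_i=\sum_jP_{ij}v_j .$$
Where $c=0$ we read $1/c$ as $0$, and the branch of the head is mean pooling. Standard attention has $c=\sqrt d$. LipschitzNorm is
$$c_{\rm LN}(X)=\max\{\|Q\|_F\,\bar k,\ \|Q\|_F\,\bar v,\ \bar k\,\bar v\}.$$

**Networks:** A network is a map $F=f_T\circ\dots\circ f_1:\mathbb R^n\to\mathbb R^n$, with one input and one output scalar per token. Each layer is locally Lipschitz and piecewise $C^1$, and has one of two types.

- A *token-wise layer* applies a map to each token separately. The map may depend on the position, and its input and output dimensions are arbitrary.
- An *attention layer* applies one or more heads to disjoint sets of rows, and copies the other rows.

This covers projections, residual connections, positional embeddings, MLPs and layer normalization with a positive stabilizer. It excludes masks and additive pairwise biases. Throughout, $H\ge1$ is an upper bound on the total number of heads over all layers.

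### 3.3. Gradient Norm

Let $J_t$ be the derivative of $f_t$ along the forward pass from $x$. Write $J_{s:t}=J_t\cdots J_s$ and $f_{s:t}=f_t\circ\dots\circ f_s$, with empty products equal to the identity. The *gradient norm* is
$$\Lambda(x)=\max\Big\{1,\ \max_{s\le t}\|J_{s:t}\|\Big\},\qquad \Lambda(F)=\operatorname*{ess\,sup}_{x\in[-1,1]^n}\Lambda(x).$$
It is the largest factor by which backpropagation can amplify a gradient between two layers.

Let $\pi$ be a permutation of $\{1,\dots,n\}$ without fixed points. We say that $F$ *implements* $\pi$ if
$$|F(x)_i-x_{\pi(i)}|\le\tfrac12\qquad\text{for all }i\text{ and all }x\in[-1,1]^n .$$

## 4. The Jacobian of Normalized Attention

**Derivative of a Head:** For a perturbation $\dot X=(\dot Q\|\dot K\|\dot V)$, the chain rule gives $\mathbf D\mathrm{Att}_X=A+U+R$, where
$$\begin{aligned}
(A\dot X)_i&=\frac1c\sum_jP_{ij}(v_j-y_i)\,k_j^\top\dot q_i,\\
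(U\dot X)_i&=-\frac{\mathbf Dc_X(\dot X)}{c}\sum_jP_{ij}s_{ij}(v_j-y_i),\\
(R\dot X)_i&=\sum_jP_{ij}\Big(\dot v_j+\frac1c(v_j-y_i)\,q_i^\top\dot k_j\Big).
\end{aligned}\tag{1}$$
The operator $A$ is token-wise, and $U$ has rank at most one.

**Remark 1.** One standard head implements $\pi$ with $\Lambda(F)$ arbitrarily close to 1. Take distinct unit vectors $u_j$, set $k_j=Su_j$, $q_i=Su_{\pi(i)}$ and $v_j=x_je_1$, and output the first coordinate of $y_i$. As $S\to\infty$, the weights $P_{ij}$ with $j\ne\pi(i)$ decay exponentially in $S^2$. So do all the products $P_{ij}\|v_j-y_i\|$, uniformly on the cube. Since $U=0$, the derivative in Eq. (1) tends to the permutation of the values.

**Two Classes of Normalizers:** For $B\ge1$, a normalizer has *budget* $B$ if, wherever $c>0$,
$$\|Q\|_F\max\{\bar k,\bar v\}\le\sqrt B\,c .$$
For $\alpha\ge1$, it is *$\alpha$-bounded* if, wherever $c>0$,
$$\max_{i,j}|s_{ij}|\le\alpha,\qquad \bar q\,\bar v\le\alpha c,\qquad \|U\|\le\alpha .$$

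Theorem 2 of Dasoulas et al. (2021) certifies Lipschitz continuity under three assumptions. For the scores $\tilde g(X)=Q^\top K$, they read
$$\|\tilde g(X)\|_\infty\le\alpha c,\qquad
\bar x\sup_{\|\dot X\|_F=1}\|\mathbf D\tilde g_X(\dot X)\|_{(2,\infty)}\le\alpha c,\qquad
\bar x\,\|\mathbf Dc_X\|\,\|\tilde g(X)\|_{(2,\infty)}\le\alpha c^2.\tag{2}$$
Here $\bar x$ is the largest column norm of $X$, and $\|M\|_{(2,\infty)}^2=\sum_i\max_jM_{ij}^2$.

**Lemma 1.** *(a) LipschitzNorm has budget $1$ and is $\sqrt2$-bounded. Its head is $11$-Lipschitz, and $\|\mathbf D\mathrm{Att}_X\|\le11$ everywhere.*

*(b) A normalizer satisfying Eq. (2) with $\alpha\ge1$ has budget $\alpha^2d$ and is $\alpha$-bounded. It is still $\alpha$-bounded if Eq. (2) only holds with $\bar v$ in place of $\bar x$.*

The Lipschitz bound in (a) is Corollary 2 of Dasoulas et al. It controls the largest singular value of the Jacobian. The next lemma shows that a small budget also makes the singular values of the cross-token part decay very fast.

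**Lemma 2.** *Let $c$ have budget $B$. Let $m\ge B$ and $p\ge0$ be integers with $\binom{d+p}{p}\le m$. At every $X$, we have $U+R=L+E$ with*
$$\operatorname{rank}L\le3d^2m,\qquad\|E\|\le17\,(B/m)^{(p+1)/2}.$$

**Deep Networks:** Bounding the accumulated error layer by layer would lose a factor exponential in the depth. The true loss is only quadratic in the gradient norm.

**Theorem 1.** *Suppose that all heads have budget $B$, and let $m,p$ be as in Lemma 2. At every input $x$, we have $J_{1:T}=\Delta+L+E$, where $\Delta$ is diagonal and*
$$\operatorname{rank}L\le3Hd^2m,\qquad\|E\|\le34H\,\Lambda(x)^2\,(B/m)^{(p+1)/2}.$$

Thus, unless gradients explode, the gradients between distinct tokens nearly vanish outside a subspace of small dimension.

## 5. Gradient Explosion under LipschitzNorm

**Lower Bound:** A permutation without fixed points moves at least $n/3$ independent coordinates from one set of tokens to a disjoint set. Together with Theorem 1, this gives the main lower bound.

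**Theorem 2.** *Suppose that $F$ implements $\pi$ and that all its heads have budget $B$. If the integers $m\ge B$ and $p\ge0$ satisfy*
$$\binom{d+p}{p}\le m\le\frac{n}{9(p+1)Hd^2},$$
*then*
$$\Lambda(F)\ge\frac{(m/B)^{p/4}}{\sqrt{68H}} .$$

**Matching Construction:** Heads at several temperatures can be combined so that the low-order terms of the exponential cancel. Below, the softmax is taken row-wise.

**Lemma 3.** *Let $p\ge1$, $0<a\le p^{-2}$, $t\in\{0,\dots,p\}^{n\times n}$ and $\varphi:\{0,\dots,p\}\to[-1,1]$. There are diagonal matrices $D_0,\dots,D_p$ such that*
$$\sum_{\ell=0}^pD_\ell\,\mathrm{softmax}(a\ell t)=\big(\varphi(t_{ij})\big)_{i,j},\qquad\sum_{\ell=0}^p\|D_\ell\|\le en\Big(\frac{21}{ap}\Big)^p .$$

**Theorem 3.** *Let $m,p\ge1$ be integers with $m\le\binom{d-1}{p}$. There is a LipschitzNorm network with one attention layer and $(p+1)\lceil n/m\rceil$ heads that implements $\pi$ with zero error and satisfies*
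$$\Lambda(F)\le19\sqrt n\,(30p)^{p/2}\,m^{p/4}.$$
*The same bound holds for every $\mathrm{Lip}(f_{s:t})$.*

The two theorems match when $n\to\infty$ and
$$d/\log n\to\infty,\qquad d=n^{o(1)},\qquad\log n\le H=n^{\theta+o(1)}\quad\text{for a fixed }\theta\in[0,1).\tag{3}$$
Set $\lambda_n=\log^2n/\log(d/\log n)$. Under Eq. (3), $\lambda_n/\log n\to\infty$.

**Corollary 1.** *Under Eq. (3), among LipschitzNorm networks with at most $H$ heads that implement $\pi$,*
$$\inf_F\,\log\Lambda(F)=\Big(\frac{(1-\theta)^2}{4}+o(1)\Big)\lambda_n .$$
*The lower bound holds for all normalizers of budget $n^{o(1)}$, including those satisfying Eq. (2) with $\alpha=n^{o(1)}$. If every layer must have Jacobian norm at most $11$, the least depth of such a LipschitzNorm network is $\Theta(\lambda_n)$.*

In Theorem 3, the amplification sits in large projection matrices. Restricting the weights only moves it elsewhere. If each layer has Jacobian norm $n^{O(1)}$, then deleting a bounded number of layers at both ends of an exploding product loses only a factor $n^{O(1)}$. The explosion then occurs across complete Transformer blocks.

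**Discrete Tokens:** The obstruction persists for binary inputs and a single output bit. Derivatives at finitely many inputs do not constrain the outputs there, so we use
$$\Lambda^*(F)=\max\Big\{1,\ \max_{s\le t}\mathrm{Lip}(f_{s:t}),\ \max_t\|f_{1:t}(0)\|_F\Big\}.$$

**Theorem 4.** *Let $m,p\ge1$ be integers with $\binom{d+p}{p}\le m\le n$. Let $F$ be a LipschitzNorm network with*
$$\Lambda^*(F)^2\le\frac{m^{(p+1)/2}}{202Hn}.$$
*Split the tokens between two parties in any way. For $x\in[-1,1]^n$, a deterministic protocol with $O(Hdmp^2\log n)$ bits lets each party compute its coordinates of $F(x)$ to within $1/2$.*

Say that $F$ *recognizes palindromes* if, on $\{0,1\}^n$, we have $F(x)_1\ge1$ for palindromes and $F(x)_1\le-1$ otherwise.

**Corollary 2.** *Under Eq. (3), for even $n$, among LipschitzNorm networks with at most $H$ heads that recognize palindromes,*
$$\inf_F\,\log\Lambda^*(F)=\Big(\frac{(1-\theta)^2}{4}+o(1)\Big)\lambda_n .$$

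## 6. The ValueNorm Normalization

**A Limit for All Bounded Normalizers:** Even without a shared budget, bounded scores have a polynomial cost. This holds in every head dimension, and on average over the inputs.

**Theorem 5.** *Suppose that $F$ implements $\pi$ and that all its heads have $\alpha$-bounded normalizers. For $x$ uniform on $[-1,1]^n$,*
$$\mathbb E\,\Lambda(x)^3\ge\frac{n}{2^{13}\alpha^2e^{4\alpha}H^4}.$$

**An Optimal Normalizer:** We define *ValueNorm* by
$$c_{\rm VN}(X)=\max\{\|Q^\top K\|_\infty,\ \|V\|_F\,\bar q,\ \|V\|_F\,\bar k\}.$$
Like LipschitzNorm, it has no parameters and makes the scores invariant under rescaling of $X$. Unlike LipschitzNorm, it allows every row to contain scores of order one.

**Lemma 4.** *ValueNorm is $4$-bounded. Its head is $11$-Lipschitz, and $\|\mathbf D\mathrm{Att}_X\|\le11$ everywhere.*

The exponent $1/3$ is reached by writing the permutation in terms of two Hadamard transforms, and spreading the amplification over the three surrounding token-wise layers.

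**Theorem 6.** *Let $b=\lfloor\log_2n\rfloor$, and let $1\le p\le b$ be an integer with $p\,2^{\lceil b/p\rceil}\le d-1$. There is a ValueNorm network with two attention layers and at most $4(p+1)$ heads that implements $\pi$ with zero error and satisfies*
$$\Lambda(F)\le726\,(30p)^p\,n^{1/3}.$$

**Corollary 3.** *Suppose that $\log d/\log\log n\to\infty$, $\log n\le H=n^{o(1)}$ and $4\le\alpha=o(\log n)$. Among networks that implement $\pi$ with at most $H$ heads and $\alpha$-bounded normalizers, $\inf_F\Lambda(F)=n^{1/3+o(1)}$. ValueNorm attains this rate.*

## 7. Conclusion

We determined, to leading order in the exponent, the gradient norm that normalized Transformers need to permute their tokens. It is superpolynomial for LipschitzNorm. A different normalizer with the same Lipschitz bound reduces it to $n^{1/3+o(1)}$, and no bounded normalizer does better with $n^{o(1)}$ heads.

These results are asymptotic, and they concern representation rather than training. They apply to dense attention with one normalizer per head. They do not cover the neighbor-wise normalization in the graph experiments of Dasoulas et al., and we have not evaluated ValueNorm empirically.

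# Supplementary Material

## 8. Proofs

We use two standard facts (Evans and Gariepy, 1992).

- A locally Lipschitz map $G:\mathbb R^k\to\mathbb R^k$ satisfies $\mathrm{vol}\,G(C)\le\int_C|\det\mathbf DG|$ on every cube $C$. This follows from the area formula.
- Two locally Lipschitz maps that agree on a measurable set have the same derivative almost everywhere on it.

Apply the second fact to $F$ and to each of the countably many compositions of branches. It shows that $J_{1:T}$ is the true Jacobian of $F$ at almost every $x$.

### 8.1. Proof of Lemmas 1 and 4

Let $\nu_i^2=\sum_jP_{ij}\|v_j\|^2\le\bar v^2$. Since $\sum_jP_{ij}\|v_j-y_i\|^2\le\nu_i^2$, Cauchy–Schwarz gives
$$\Big\|\sum_jP_{ij}z_j(v_j-y_i)\Big\|\le\nu_i\max_j|z_j|$$
for all real numbers $z_j$. Hence, where $c>0$,
$$\|A\|\le\frac{\bar k\bar v}{c},\qquad\|U\|\le\frac{\|\mathbf Dc_X\|}{c}\Big(\sum_i\nu_i^2\max_js_{ij}^2\Big)^{1/2}.\tag{4}$$

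*Lemma 1(b).* Perturbing one key by a unit vector $u$ gives $\|\mathbf D\tilde g_X(\dot X)\|_{(2,\infty)}=\|Q^\top u\|$. So the supremum in Eq. (2) is at least
$$\|Q\|\ge\max\{\bar q,\ \|Q\|_F/\sqrt d\}.$$
As $\bar x\ge\max\{\bar k,\bar v\}$, the second assumption gives budget $\alpha^2d$ and $\bar q\bar v\le\alpha c$. The first assumption bounds the scores. The third gives $\|U\|\le\alpha$ by Eq. (4). Only the budget used $\bar x\ge\bar k$.

*Bounds on $A$ and $R$.* Let $\bar s=\max_{i,j}|s_{ij}|$. Both $c_{\rm LN}$ and $c_{\rm VN}$ satisfy $\bar s\le1$, $\bar q\bar v\le c$ and $\bar k\bar v\le c$. Thus $\|A\|\le1$. The row sums of $P$ equal 1 and its column sums are at most $e^2$, so $\|P\|\le e$. The $(i,j)$ block of $R$ has norm at most $\sqrt5P_{ij}$, so $\|R\|\le\sqrt5e$.

*Bound on $U$ for LipschitzNorm.* The budget is 1 by definition. Sort $\|Q\|_F,\bar k,\bar v$ as $a_1\ge a_2\ge a_3$. Then $c=a_1a_2$ and $\|\mathbf Dc_X\|\le\sqrt2a_1$. Eq. (4) gives
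$$\|U\|\le\sqrt2a_1\cdot a_1a_2a_3/c^2\le\sqrt2 .$$

*Bound on $U$ for ValueNorm.* Let $\mu=\max\{\bar q,\bar k\}$. Every active term has gradient norm at most $\sqrt2\max\{\mu,\|V\|_F\}$. Also $\bar s\|V\|_F\le\mu^2\|V\|_F/c\le\mu$. Therefore $\bar s\|\mathbf Dc_X\|\le\sqrt2\mu$. The column sums of $P$ give $\sum_i\nu_i^2\le e^2\|V\|_F^2$, so
$$\|U\|\le\sqrt2e\,\mu\|V\|_F/c\le\sqrt2e<4 .$$

*Lipschitz continuity.* In both cases, $\|\mathbf D\mathrm{Att}_X\|\le1+\sqrt5e+\sqrt2e<11$ where $c>0$. Mean pooling has norm 1.

The set $\{c=0\}$ lies in $\{Q=0\}\cup\{V=0\}$. The head is continuous there, because
$$\Big\|y_i-\frac1n\sum_jv_j\Big\|\le(e^{2\bar s}-1)\bar v\le e^2\bar s\,\bar v\le e^2\min\{\bar q,\bar v\}.$$
Outside these two subspaces it is locally Lipschitz with derivative bounded by 11, hence 11-Lipschitz along every segment that avoids them. The subspaces have codimension at least two, so such segments are dense. Continuity gives the global bound. ∎

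### 8.2. Proof of Lemma 2

Let $a_i=\|q_i\|\max\{\bar k,\bar v\}/c$ and $\varepsilon=\sqrt{B/m}\le1$. The budget gives $\sum_ia_i^2\le B$. Call $i$ *heavy* if $a_i>\varepsilon$, and *light* otherwise. There are fewer than $m$ heavy tokens, so their rows in $R$ have total rank at most $dm$.

For a light token $i$, we have $|s_{ij}|\le\varepsilon$ and $Z_i:=\sum_je^{s_{ij}}\ge n/e$. Let $\tau$ be the Taylor polynomial of degree $p$ of the exponential. Then
$$|e^{s_{ij}}-\tau(s_{ij})|\le e\,\varepsilon^{p+1}.\tag{5}$$

In the light rows of $R$, replace the leading factor $P_{ij}$ by $\tau(s_{ij})/Z_i$, leaving $y_i$ unchanged. Let $E$ be the difference between $R$ and the resulting operator. The map
$$(\dot k_j,\dot v_j)\mapsto\dot v_j+(v_j-y_i)q_i^\top\dot k_j/c$$
has norm at most $\sqrt{1+4a_i^2}\le\sqrt5$. Each of the $n\times n$ blocks of $E$ therefore has norm at most $\sqrt5e^2\varepsilon^{p+1}/n$. It follows that $\|E\|\le17\varepsilon^{p+1}$.

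At the fixed point $X$, the number $\tau(s_{ij})$ is a polynomial of degree at most $p$ in $k_j$, whose coefficients do not depend on $j$. So the modified light rows depend on $\dot X$ only through
$$\sum_jk_j^\omega\dot v_j,\qquad\sum_jk_j^\omega\dot k_j,\qquad\sum_jk_j^\omega v_j\dot k_j^\top\qquad(|\omega|\le p),$$
where $k_j^\omega$ is the monomial with multi-index $\omega$. These are $(d^2+2d)\binom{d+p}{p}$ linear forms. Adding the heavy rows and $U$, the rank of $L=U+R-E$ is at most
$$(d^2+2d)m+dm+1\le3d^2m.\qquad∎$$

### 8.3. Proof of Theorem 1

Write $\Lambda=\Lambda(x)$ and $\delta=17(B/m)^{(p+1)/2}$. If $H\Lambda\delta>1/2$, take $E=J_{1:T}$, whose norm is at most $\Lambda\le2H\Lambda^2\delta$. We may therefore assume that $H\Lambda\delta\le1/2$.

The heads of a layer act on disjoint coordinates. By Lemma 2, a layer with $h$ heads has $J_t=\tilde J_t+E_t$, where $\|E_t\|\le\delta$ and $\tilde J_t$ is a token-wise operator plus one of rank at most $3hd^2m$. For token-wise layers we take $E_t=0$. At most $H$ of the $E_t$ are nonzero, and
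$$J_{s:t}-\tilde J_{s:t}=\sum_{u=s}^tJ_{u+1:t}\,E_u\,\tilde J_{s:u-1}.$$

Let $\tilde\Lambda=\max\{1,\max_{s\le t}\|\tilde J_{s:t}\|\}$. The identity gives $\tilde\Lambda\le\Lambda+H\Lambda\delta\tilde\Lambda$, so $\tilde\Lambda\le2\Lambda$. Applying it again gives
$$\|J_{1:T}-\tilde J_{1:T}\|\le2H\Lambda^2\delta .$$

Finally, replace the factors of $\tilde J_{1:T}$ one at a time by their token-wise parts. The total change has rank at most $3Hd^2m$. The result is a token-wise linear map of $\mathbb R^n$, that is, a diagonal matrix. ∎

### 8.4. Proof of Theorem 2

Assume that $\Lambda(F)<\infty$. From each cycle of $\pi$, of length $l\ge2$, choose $\lfloor l/2\rfloor$ pairwise nonadjacent elements. This gives a set $I$ with $I\cap\pi(I)=\emptyset$ and $n'=|I|\ge n/3$. Let $M(x)$ be the submatrix of $J_{1:T}$ with rows $I$ and columns $\pi(I)$.

*The determinant is large on average.* Fix the coordinates of $x$ outside $\pi(I)$. For $z\in[-1,1]^I$, set $x_{\pi(i)}=z_i$ and $G(z)=(F(x)_i)_{i\in I}$. Then $\|G(z)-z\|_\infty\le1/2$.

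For each $y\in[-1/2,1/2]^I$, the continuous map $z\mapsto z-G(z)+y$ sends $[-1,1]^I$ into itself. By Brouwer's theorem it has a fixed point, at which $G(z)=y$. So the image of $G$ has volume at least 1. The area formula and Fubini's theorem give, for $x$ uniform on the cube,
$$\mathbb E\,|\det M(x)|\ge2^{-n'}.$$

*The determinant is small almost everywhere.* Put $C=34H\Lambda(F)^2$, $\varepsilon=\sqrt{B/m}$ and $r=3Hd^2m$. The assumption on $m$ gives $r\le n'/(p+1)$.

The submatrix $M(x)$ contains no diagonal entry of $J_{1:T}$. By Theorem 1, for almost every $x$, all but $r$ of its singular values are at most $C\varepsilon^{p+1}$. All of them are at most $\Lambda(F)\le C$. Hence
$$|\det M(x)|\le C^{n'}\varepsilon^{(p+1)(n'-r)}\le(C\varepsilon^p)^{n'}.$$
The two bounds imply $C\varepsilon^p\ge1/2$, which is the claim. ∎

### 8.5. Proof of Lemma 3

The nodes $z_u=e^{au}$, for $0\le u\le p$, lie in $[1,e]$ and satisfy $|z_u-z_w|\ge a|u-w|$. The absolute values of the coefficients of the $u$-th Lagrange polynomial therefore sum to at most
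$$\frac{(1+e)^p}{a^p\,u!\,(p-u)!}.$$
Let $\sum_\ell\gamma_\ell z^\ell$ be the polynomial of degree at most $p$ that takes the value $\varphi(u)$ at $z_u$. Summing over $u$ and using $p!\ge(p/e)^p$, we get
$$\sum_\ell|\gamma_\ell|\le\frac{(2(1+e))^p}{a^p\,p!}\le\Big(\frac{21}{ap}\Big)^p .$$
Set $(D_\ell)_{ii}=\gamma_\ell\sum_je^{a\ell t_{ij}}$. Since $a\ell t_{ij}\le1$, we have $\|D_\ell\|\le en|\gamma_\ell|$. The $(i,j)$ entry of $\sum_\ell D_\ell\,\mathrm{softmax}(a\ell t)$ is $\sum_\ell\gamma_\ell e^{a\ell t_{ij}}=\varphi(t_{ij})$. ∎

### 8.6. Proof of Theorem 3

Let $\hat x$ be $x$ clipped coordinate-wise to $[-1,1]$, and let $\rho>0$. Split the output positions into $\lceil n/m\rceil$ nonempty groups of size at most $m$. Within a group $I$, give the positions distinct $p$-element subsets $S_i$ of $\{1,\dots,d-1\}$.

The group uses heads $\ell=0,\dots,p$. For $i\in I$, the token-wise layer $f_1$ gives head $\ell$ the vectors
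$$q_i=\rho\Big(\frac{\ell}{p}\frac{\mathbf 1_{S_i}}{\sqrt p},\ \sqrt{1-\frac{\ell^2}{p^2}}\Big),\qquad k_{\pi(i)}=\rho\Big(\frac{\mathbf 1_{S_i}}{\sqrt p},\ 0\Big),\qquad v_{\pi(i)}=\frac\rho2\,\hat x_{\pi(i)}e_1 .$$
All other queries, keys and values of this head are zero. The layer $f_2$ applies all the heads.

We have $\|Q\|_F=\rho\sqrt{|I|}$, $\bar k=\rho$ and $\bar v\le\rho/2$, so $c_{\rm LN}=\rho^2\sqrt{|I|}$. The scores are thus $a\ell t_{ij}$, where
$$a=\frac1{p^2\sqrt{|I|}},\qquad t_{i,\pi(i')}=|S_i\cap S_{i'}|\quad(i,i'\in I),$$
and the other entries of $t$ vanish. For $i\in I$, we have $t_{ij}=p$ exactly when $j=\pi(i)$.

Apply Lemma 3 with $\varphi(u)=\mathbf 1\{u=p\}$. At token $i\in I$, let $f_3$ output $(2/\rho)\sum_\ell(D_\ell)_{ii}\,e_1^\top y_i^{(\ell)}$, where $y_i^{(\ell)}$ is the output of head $\ell$. This equals $\hat x_{\pi(i)}$. So $F$ implements $\pi$ with zero error, and $\mathrm{Lip}(F)=1$.

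Each input coordinate is used by one group only. The Lipschitz constants and Jacobian norms of the three layers are therefore at most
$$\frac\rho2\sqrt{p+1},\qquad11,\qquad\frac{2en}{\rho}(21p\sqrt m)^p .$$
Choose $\rho$ to make the first and third numbers equal. Since $\sqrt{p+1}\le2^{p/2}$, their common value is at most $\sqrt{en}\,(30p\sqrt m)^{p/2}$. Every composition of consecutive layers other than $F$ contains at most one of $f_1$ and $f_3$. The bound follows from $11\sqrt e<19$. ∎

### 8.7. Proof of Corollary 1

Suppose that $m=n^{1-\theta+o(1)}$, and put $p_0=\log m/\log(d/\log n)$. By Eq. (3), $p_0\to\infty$ and $p_0=o(\log n)$.

For fixed $u>0$ and $p=\lfloor up_0\rfloor$, we have $\log(d/p)\sim\log(d/\log n)\to\infty$. The inequalities $(k/p)^p\le\binom kp\le(ek/p)^p$ then show that both $\log\binom{d+p}{p}$ and $\log\binom{d-1}{p}$ equal $(u+o(1))\log m$. Hence the largest $p$ with $\binom{d+p}p\le m$ and the least $p$ with $\binom{d-1}p\ge m$ both satisfy
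$$p\sim p_0=o(\log n),\qquad p\log m=\big((1-\theta)^2+o(1)\big)\lambda_n .\tag{6}$$

For the lower bound, apply Theorem 2 with $m=\lfloor n/(9Hd^2\log n)\rfloor$ and the first of these values of $p$. The terms $p\log B$ and $\log H$ are $o(\lambda_n)$. Lemma 1 supplies the budgets.

For the upper bound, apply Theorem 3 with $m=\lceil n/\lfloor H/\log n\rfloor\rceil$ and the second value of $p$. It uses at most $(p+1)H/\log n=o(H)$ heads. The terms $\log n$ and $p\log(30p)$ are $o(\lambda_n)$.

If each layer has Jacobian norm at most 11, then $\Lambda(F)\le11^T$, so $T=\Omega(\lambda_n)$. Conversely, each of $f_1$ and $f_3$ in Theorem 3 is a 1-Lipschitz token-wise map followed by $O(\lambda_n)$ multiplications by 11. ∎

### 8.8. Proof of Theorem 4

Put $\Lambda=\Lambda^*(F)$, $\delta=m^{-(p+1)/2}$, $\eta=\delta/n$ and $M=3\Lambda\sqrt n$. The assumptions give $d\le n$ and $202Hn\Lambda^2\delta\le1$. The true states $X_t=f_{1:t}(x)$ satisfy $\|X_t\|_F\le\Lambda(1+\sqrt n)$.

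Each party keeps its own columns of an approximate state $\hat X_t$, starting from $\hat X_0=x$. We maintain $\|\hat X_t-X_t\|_F\le1/2$. Token-wise layers are applied exactly, without communication. Each head is simulated in four steps.

1. The parties round the entries of $Q,K,V$ to multiples of $\eta$. The input moves by at most $\eta\sqrt{3dn}/2\le\delta$, so the output moves by at most $11\delta$. All quantities below refer to the rounded input, whose Frobenius norm is at most $M$.
2. They exchange their partial sums of $\|q_i\|^2$ and their maxima of $\|k_j\|^2$ and $\|v_j\|^2$. Both now know $c_{\rm LN}$ exactly. Each knows which of its tokens are heavy in the sense of Sec. 8.2, with $B=1$.
3. They exchange their partial sums of the vectors $k_j^\omega\,(1,v_j)\in\mathbb R^{d+1}$, for all $|\omega|\le p$.
4. Each party sends its heavy queries $q_i$. For each of them, the other party returns its partial sum of $\frac1ne^{s_{ij}}(1,v_j)$ over $j$, rounded to multiples of $\eta$.

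*Error of one head.* Write $\frac1n\sum_je^{s_{ij}}(1,v_j)=(\zeta_i,\zeta_iy_i)$. All scores lie in $[-1,1]$, so $\zeta_i\ge1/e$. The owner of token $i$ knows $\zeta_i$ to within $e\delta$ and $\zeta_iy_i$ to within $e\delta M$. This follows from step 3 and Eq. (5) for light tokens, and from step 4 for heavy tokens.

The estimate of $\zeta_i$ is at least $1/(2e)$, and $\|y_i\|\le M$. The quotient of the two estimates is therefore within $4e^2\delta M\le30\delta M$ of $y_i$. Including step 1, the Frobenius error of the head is at most
$$11\delta+30\delta M\sqrt n\le101\Lambda n\delta .$$

*Accumulated error.* We have
$$\hat X_t-X_t=\sum_{u\le t}\Big(f_{u+1:t}(\hat X_u)-f_{u+1:t}\big(f_u(\hat X_{u-1})\big)\Big).$$
Its norm is at most $101H\Lambda^2n\delta\le1/2$, which closes the induction.

*Communication.* Each head requires $O(dm)$ numbers. Each number is a known power of $\eta$ times an integer of size $O(n(M/\eta)^{p+1})$. Since $\Lambda\le1/\delta$ and $m\le n$, we have $\log(M/\eta)=O(p\log n)$. Each number thus takes $O(p^2\log n)$ bits. ∎

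### 8.9. Proof of Corollary 2

Give each party one half of the string. Recognizing palindromes is then the equality problem on $n/2$ bits, for which deterministic protocols need at least $n/2$ bits (Kushilevitz and Nisan, 1997).

Take $m=\lfloor n/(Hd\log^4n)\rfloor$ and the largest $p$ with $\binom{d+p}p\le m$. If the assumption on $\Lambda^*(F)$ in Theorem 4 held, we would obtain a protocol with $O(n/\log n)$ bits. So $\Lambda^*(F)^2>m^{(p+1)/2}/(202Hn)$ for large $n$, and Eq. (6) gives the lower bound.

For the upper bound, use Theorem 3 for the reversal, with the parameters of Sec. 8.7, and carry $\hat x$ in an extra row. Append three layers:

1. a token-wise layer that computes $z_i=|\hat x_i-\hat x_{n+1-i}|$ from the two available numbers;
2. one head with $Q=K=0$ and $v_i=z_ie_1$, which computes the mean of the $z_i$;
3. a token-wise layer that outputs $1-2\sum_iz_i$.

This network recognizes palindromes with at most $H$ heads. The additions multiply the Lipschitz bound of Theorem 3 by $O(n)$. All states at $x=0$ have norm at most $\rho\sqrt{2n(p+1)}+\sqrt n$, which is also within a factor $O(n)$ of that bound. Since $\log n=o(\lambda_n)$, the claim follows. ∎

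### 8.10. Proof of Theorem 5

Fix $x$, and put $\kappa=4\alpha e^{2\alpha}$ and $g=2H\Lambda(x)$. For an operator $M$ between token-indexed spaces, $M[i,j]$, $M[i,\cdot]$ and $M[\cdot,j]$ denote its blocks, block rows and block columns.

*Step 1: cross-token terms.* For head $h$, let $N_h=U_h+R_h$ as in Eq. (1). Let $N$ be the direct sum of the $N_h$. With $\kappa_0=3\alpha e^{2\alpha}$, we have
$$\|R_h[i,j]\|\le\sqrt{1+4\alpha^2}\,e^{2\alpha}/n\le\kappa_0/n .$$
Write $U_h=a_hb_h^\top$ with $\|a_h\|^2=\|b_h\|^2\le\alpha$. Let $a_{hi}$ and $b_{hi}$ be the components at token $i$, and define $w_i>0$ by
$$w_i^2=\frac{\kappa_0}{n}+\sum_h\big(\|a_{hi}\|^2+\|b_{hi}\|^2\big).$$
We have $\|N_h[i,j]\|\le\kappa_0/n+\|a_{hi}\|\|b_{hj}\|$ and $\|N_h[i,\cdot]\|\le\kappa_0/\sqrt n+\sqrt\alpha\|a_{hi}\|$, with the analogous bound for columns. The norm of a direct sum is the largest norm of its terms. Cauchy–Schwarz and $\kappa_0+\alpha\le\kappa$ therefore give
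$$\|N[i,j]\|\le w_iw_j,\qquad\|N[i,\cdot]\|,\ \|N[\cdot,i]\|\le\sqrt\kappa\,w_i,\qquad W:=\sum_iw_i^2\le2\kappa H.\tag{7}$$

*Step 2: a resolvent identity.* In the linearized network, allow a perturbation $\xi_h$ to be added to the output of each head $h$. Let $G$ map $\xi=(\dot x,\xi_1,\dots,\xi_H)$ to the resulting perturbations of the network output and of all head inputs.

If the heads are grouped by layer, $G$ has at most $(H+1)\times(H+1)$ blocks. Each is zero or a submatrix of some $J_{s:t}$, possibly an empty product. Hence $\|G\|\le(H+1)\Lambda(x)\le g$.

Define $G^0$ in the same way after deleting every $N_h$ from the linearized network. It is token-wise, with diagonal blocks $G^0_i$. Extend $N$ by zero on the coordinates of the network input and output.

The full network is the reduced one with the extra perturbations $NG\xi$. The reduced network is the full one with the extra perturbations $-NG^0\xi$. Thus
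$$G=G^0(\mathrm{Id}+NG),\qquad G^0=G(\mathrm{Id}-NG^0).\tag{8}$$
Substituting the second identity into the first gives
$$G=G^0+G^0NG^0+G^0NGNG^0.\tag{9}$$

*Step 3: entries of the Jacobian.* Call token $i$ *good* if $g\sqrt\kappa\,w_i\le1/2$. At most $4\kappa g^2W$ tokens are not good. By Eq. (8),
$$G[i,i]=G^0_i\big(\mathrm{Id}+N[i,\cdot]\,G[\cdot,i]\big).$$
For a good token, $\|N[i,\cdot]\,G[\cdot,i]\|\le1/2$, so $\|G_i^0\|\le2g$.

Write $J=J_{1:T}$. For distinct good tokens $i$ and $j$, Eqs. (7) and (9) give
$$|J_{ij}|\le\|G[i,j]\|\le4g^2(1+\kappa g)\,w_iw_j\le8\kappa g^3w_iw_j .$$
Since $\sum_iw_iw_{\pi(i)}\le W$, the pairs $(i,\pi(i))$ with two good tokens contribute at most $8\kappa g^3W$ to $\sum_i|J_{i,\pi(i)}|$. There are at most $8\kappa g^2W$ other pairs, and each contributes at most $g$. Therefore
$$\sum_i|J_{i,\pi(i)}|\le16\kappa g^3W\le256\,\kappa^2H^4\Lambda(x)^3.\tag{10}$$

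*Step 4: averaging.* As $x_{\pi(i)}$ goes from $-1$ to $1$, the output $F(x)_i$ increases by at least 1. Hence $\mathbb E\,J_{i,\pi(i)}\ge1/2$. Taking expectations in Eq. (10) gives $n\le512\kappa^2H^4\,\mathbb E\Lambda(x)^3$, which is the claim. ∎

### 8.11. Proof of Theorem 6

Let $M=2^b$, so that $M\le n<2M$. Split the output positions into at most two groups of size at most $M$. The groups use disjoint input, hidden and output coordinates, so all Jacobians are direct sums over groups. It suffices to treat one group $I$ with $2(p+1)$ heads.

*Factorization.* Give the positions $i\in I$ distinct labels $\sigma_i\in\{0,1\}^b$. Identify the first $M$ tokens with the elements $z$ of $\{0,1\}^b$. Define $n\times n$ matrices by
$$\Phi_{z,\pi(i)}=\Psi_{i,z}=(-1)^{z^\top\sigma_i}\qquad(i\in I,\ z\in\{0,1\}^b),$$
with all other entries zero. Orthogonality of characters gives $\|\Phi\|=\|\Psi\|=\sqrt M$, and $(\Psi\Phi x)_i=Mx_{\pi(i)}$ for $i\in I$.

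*One factor.* Split the $b$ bits into $p$ blocks of at most $\lceil b/p\rceil$ bits. For labels $\sigma$ and $\sigma'$, let $t(\sigma,\sigma')$ count the blocks on which their inner product is odd. Then $(-1)^{t(\sigma,\sigma')}=(-1)^{\sigma^\top\sigma'}$.

We can write $t(\sigma,\sigma')=\xi(\sigma)^\top\zeta(\sigma')$ with vectors in $\mathbb R^{d-1}$. Here $\xi(\sigma)$ concatenates the one-hot encodings of the blocks of $\sigma$. The vector $\zeta(\sigma')$ lists, for each block and each possible content, the parity of its inner product with that block of $\sigma'$.

To realize $\Phi$ or $\Psi$, let $\xi_i$ encode the label of row $i$ and let $\zeta_j$ encode the label of column $j$. Use zero vectors for zero rows and columns. Put $t_{ij}=\xi_i^\top\zeta_j$ and $t_*=\max_{i,j}t_{ij}\le p$. For $\ell=0,\dots,p$, head $\ell$ has the constant queries and keys
$$q_i=S\,(\ell\xi_i,\ p^2-\ell t_*),\qquad k_j=S\,(\zeta_j,\ 1).$$
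All inner products lie in $[0,S^2p^2]$, and the upper end is attained. If the values stay in a bounded set, the other terms of $c_{\rm VN}$ are $O(S)$. For large $S$ they are inactive, so $c_{\rm VN}=S^2p^2$ and the attention matrix is $\mathrm{softmax}(\ell t/p^2)$.

Let $\mathcal E$ copy one scalar per token into the first value coordinate of all $p+1$ heads, putting zero at the zero columns. Apply Lemma 3 with $a=p^{-2}$ and $\varphi(u)=(-1)^u$. Let $\mathcal D$ combine the first output coordinates using the matrices $D_\ell$, putting zero at the zero rows. Applying $\mathcal E$, the heads and $\mathcal D$ in turn gives the desired matrix, and
$$\|\mathcal E\|\le\sqrt{p+1},\qquad\|\mathcal D\|\le2eM(21p)^p .$$

*The network.* Let $(\mathcal E_1,\mathcal D_1)$ realize $\Phi$ with the attention layer $f_2$. Let $(\mathcal E_2,\mathcal D_2)$ realize $\Psi$ with the attention layer $f_4$. The token-wise layers $f_1,f_3,f_5$ are affine. Their constant parts supply the queries and keys, and their linear parts are
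$$J_1=M^{1/3}\mathcal E_1,\qquad J_3=M^{-2/3}\mathcal E_2\mathcal D_1,\qquad J_5=M^{-2/3}\mathcal D_2 .$$
The values in the two stages are $M^{1/3}\mathcal E_1x$ and $M^{-1/3}\mathcal E_2\Phi x$. They are bounded on the cube independently of $S$, so one large $S$ works for all inputs. The output is $\Psi\Phi x/M$, as required.

*Gradient norm.* The active terms of the normalizers do not depend on the values. Hence $\mathcal D_1J_2\mathcal E_1=\Phi$ and $\mathcal D_2J_4\mathcal E_2=\Psi$, and
$$J_{1:3}=M^{-1/3}\mathcal E_2\Phi,\qquad J_{3:5}=M^{-4/3}\Psi\mathcal D_1,\qquad J_{1:5}=\Psi\Phi/M .$$
Put $\Gamma=6(30p)^p\ge2e\sqrt{p+1}\,(21p)^p$. Then
$$\|J_1\|,\|J_3\|,\|J_5\|\le\Gamma M^{1/3},\qquad\|J_{1:3}\|,\|J_{3:5}\|\le\Gamma M^{1/6},\qquad\|J_{1:5}\|=1 .$$
Every other $J_{s:t}$ is obtained from one of these, or from the identity, by adding at most one attention layer on each side. By Lemma 4, $\Lambda(F)\le121\,\Gamma n^{1/3}$. ∎

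### 8.12. Proof of Corollary 3

Theorem 5 gives $\Lambda(F)\ge n^{1/3-o(1)}$.

For the upper bound, let $\beta=\lfloor\log_2((d-1)/b)\rfloor$ and $p=\lceil b/\beta\rceil$. For large $n$, we have $1\le p\le b$ and $p\,2^{\lceil b/p\rceil}\le b\,2^\beta\le d-1$. Since $\beta/\log\log n\to\infty$, we also have $p\log(30p)=o(\log n)$ and $4(p+1)\le\log n$. Theorem 6 and Lemma 4 then give a network with at most $H$ heads, $4$-bounded normalizers and $\Lambda(F)\le n^{1/3+o(1)}$. ∎
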